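# On Principal Components in Prescriptive Analytics with Side Information: Minimax Rates in a Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization with high-dimensional side information whose relevant part lies in the span of $k$ leading principal components. Srivastava, Wang, Hanasusanto and Ho (2021) estimate this span by principal component analysis (PCA) and then apply Nadaraya-Watson (NW) regression. We ask how far their guarantee can be improved.

Our model has order $n$ observations in dimension $p\le n$, isotropic Gaussian noise outside the span, an eigengap $\Delta\le1$, twice differentiable dependence on the signal, and a fixed finite number of decisions. At a prescribed covariate vector of typical norm $\sqrt p$ and at fixed confidence, every decision rule has worst-case regret at least of order
$$n^{-2/(k+4)}+\min\Big\{\Delta^{-k/(k+2)}\sqrt{p/n},\ (p/n)^{2/(k+4)}\Big\}.$$
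When the first entry of the minimum is the smaller one, a signed correction of the NW weights attains this rate. Otherwise, a selection procedure attains it up to a logarithmic factor, provided $\Delta\gtrsim\sqrt{p\log n/n}$. For $p\gtrsim\log n$, nonnegative covariate-based weights cannot beat $\min\{1,\Delta^{-1}\sqrt{p/n}\}$, even with variance or distributionally robust regularization of a prescribed strength.

**Keywords:** stochastic optimization; side information; Nadaraya-Watson estimator; principal component analysis; minimax lower bounds

## 1 Introduction

A decision maker who observes covariates $\gamma\in\mathbb R^p$ before acting would like to solve
$$\min_{x\in\mathcal X}\ \Big\{\mathbb E_\gamma[\ell(x,\tilde\xi)]:=\mathbb E[\ell(x,\tilde\xi)\mid\tilde\gamma=\gamma]\Big\}.\tag{$\mathcal{SO}$}$$
We call $\gamma$ the *query*. Kernel estimates of this objective deteriorate quickly as $p$ grows.

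Srivastava et al. (2021, Section 3.2) propose a remedy for the case where $\tilde\xi$ depends only on the $k$ leading principal components of $\tilde\gamma$. They estimate the principal subspace from $n_2$ observations and run NW regression on the projections of $n_1$ others. With bandwidth $h=n_1^{-1/(k+4)}$ and eigengap $\Delta$, their Proposition 2 states an error bound that is, up to logarithms, of order
$$n_1^{-2/(k+4)}+\frac{\vartheta}{h},\qquad\text{where}\quad\vartheta:=\frac1\Delta\sqrt{\frac p{n_2}}.\tag{1}$$
The first term is the rate for a known subspace. The second is the price of estimating the subspace, and this paper asks how much of that price is necessary.

**Example 1 (A Safe and a Risky Action).** Let $\mathcal X=\{0,1\}$ and $\tilde\xi\in\{0,1\}$, with $\ell(0,\xi)=1/2$ and $\ell(1,\xi)=\xi$. In the model of Section 2, take $k=2$, $n_1=n_2=n$, $p\asymp n^{1/4}$ and $\Delta=n^{-1/8}$.

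If the subspace were known, the optimal regret would be of order $n^{-1/3}$. The bound (1) gives $n^{-1/12}$. Our results show that PCA followed by NW regression has worst-case regret of order $n^{-1/4}$, and that no nonnegative covariate-based weights do better. The best rate over all rules is $n^{-5/16}$.

### 1.1 Literature Review

Weighted approximations of $(\mathcal{SO})$ were developed by Hannah et al. (2010) and Bertsimas and Kallus (2020). Wang et al. (2024) give finite-sample bounds for NW weights and list dimensionality reduction as future work. Hong et al. (2026) prove that nonnegative covariate-based weights cannot exploit high-order smoothness. The obstruction we find for such weights is a different one: a high-dimensional query lies far outside the convex hull of the data, a fact emphasized by Balestriero et al. (2021).

For a known subspace, the pointwise rate is due to Stone (1980). Klock et al. (2021) bound the *integrated* error of regression on an estimated subspace, with the subspace error entering additively. The closest *pointwise* results are those of Goldenshluger and Lepski (2008), Lepski and Serdyukova (2014) and Serdyukova (2026), which identify a logarithmic price for an unknown orientation. They keep the ambient dimension fixed and do not draw information about the orientation from the covariates.

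Li et al. (2021) obtain minimax bounds for linear functions of eigenvectors under small eigengaps, without an outcome variable. To our knowledge, the pointwise rate has not been determined when both covariates and outcomes reveal the subspace and $p$ and $\Delta$ vary with the sample size.

Our correction term is a localized average-derivative estimate (Härdle and Stoker, 1989), used for one-step debiasing in the spirit of Zhang and Zhang (2014). Our selection procedure borrows from Goldenshluger and Lepski (2008) the idea of testing a candidate against kernel estimates in all orientations.

### 1.2 Our Contributions

All results concern the model of Section 2. The lower bounds use Gaussian covariates, so they also apply to the sub-gaussian setting of Srivastava et al. Here the number of decisions and the confidence level are treated as constants, and $q:=p/n_1$.

1. We prove that every decision rule has worst-case regret at least of order
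$$r:=n_1^{-2/(k+4)}+\min\Big\{\vartheta,\ (\vartheta^kq)^{1/(k+2)},\ q^{2/(k+4)}\Big\}.\tag{2}$$
2. We remove the factor $1/h$ from (1). For $p\gtrsim\log n_1$, we show that the remaining term $\min\{\vartheta,1\}$ is unavoidable for every rule that is monotone in the observed losses.
3. We attain (2) up to constants whenever $\vartheta\le q^{1/(k+4)}$, by adding at most one signed term to the NW weights. For $n_1=n_2$, this improves the dependence on the eigengap from $\Delta^{-1}$ to $\Delta^{-k/(k+2)}$.
4. For larger $\vartheta$, up to order $1/\sqrt{\log n_1}$, we attain (2) within a factor $(\log n_1)^{2/(k+4)}$.

Section 2 sets up the model. Section 3 gives the lower bounds, Section 4 gives the upper bounds, and Section 5 lists what remains open. The appendices contain the proofs of the theorems.

**Notation and terminology.** Tildes mark random variables. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_1$ is the first basis vector, $P_V$ is the orthogonal projector onto a subspace $V$, and $\varphi_k$ is the standard normal density on $\mathbb R^k$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $k$ and on the constant $L$ below. They may change from line to line.

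## 2 Background

### 2.1 The Model

We observe $n_1$ independent copies $(\gamma^i,\xi^i)$ of $(\tilde\gamma,\tilde\xi)$ and $n_2$ further independent copies of $\tilde\gamma$. Throughout,
$$k<p\le n_1\le n_2,\qquad 0<\Delta\le1,\qquad \sqrt p/2\le\|\gamma\|\le2\sqrt p .$$
The last condition says that the query has the size of a typical observation. We impose the following assumptions.

**(A1)** The set $\mathcal X$ is finite and $0\le\ell\le1$.

**(A2)** For an unknown $U\in\mathbb R^{p\times k}$ with orthonormal columns, $\tilde\gamma=U\tilde\rho+\tilde\zeta$. The noise $\tilde\zeta\sim\mathcal N(0,I-UU^\top)$ is independent of $(\tilde\rho,\tilde\xi)$. The signal satisfies $\mathbb E[\tilde\rho]=0$ and $\mathbb E[\tilde\rho\tilde\rho^\top]\succeq(1+\Delta)I$.

**(A3)** The signal has a density $f$ with $f(s)\le Le^{-\|s\|^2/L}$, and $f(\rho)\ge1/L$ at $\rho:=U^\top\gamma$. The functions $f$ and
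$$a_x(s):=f(s)\,\mathbb E[\ell(x,\tilde\xi)\mid\tilde\rho=s],\qquad x\in\mathcal X,$$
have continuous first and second partial derivatives bounded by $L$.

The signal need not be Gaussian. A decomposition as in (A2) also underlies non-Gaussian component analysis (Blanchard et al., 2006). The column span $S$ of $U$ is the leading eigenspace of the covariance matrix of $\tilde\gamma$, with eigengap at least $\Delta$. Moreover, $\mathbb E_\gamma[\ell(x,\tilde\xi)]=a_x(\rho)/f(\rho)$, and (A3) implies
$$\|\rho\|\le B:=1+\sqrt{2L\log L}.$$

The *regret* of a decision is its objective value in $(\mathcal{SO})$ minus the optimal value. Fix $\delta\in(0,1)$ and set
$$t:=\log(16|\mathcal X|/\delta).$$
An estimator of the objective has *accuracy* $\varepsilon$ if, under every distribution satisfying (A2)–(A3), with probability at least $1-\delta$ its error is at most $\varepsilon$ for all $x\in\mathcal X$. On that event, each of its minimizers has regret at most $2\varepsilon$.

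### 2.2 The Reduced Nadaraya-Watson Estimator

Let $\hat U\in\mathbb R^{p\times k}$ contain the $k$ leading eigenvectors of the empirical second-moment matrix of the $n_2$ additional covariates. Let $\mathcal K(s)\propto e^{-\|s\|}$ be the exponential density on $\mathbb R^k$, and put $\mathcal K_h(s)=h^{-k}\mathcal K(s/h)$. Weights $\omega_i$ define the estimator
$$\hat{\mathbb E}_\gamma[\ell(x,\tilde\xi)]=\frac{\sum_{i\le n_1}\omega_i\,\ell(x,\xi^i)}{\sum_{i\le n_1}\omega_i},\tag{3}$$
which we clip to $[0,1]$ and set to zero if the denominator is not positive. The estimator of Srivastava et al. uses
$$\omega_i=\mathcal K_h\big(\hat U^\top(\gamma^i-\gamma)\big).\tag{$\mathcal{NW}$}$$

## 3 Lower Bounds

Both lower bounds use the decision problem of Example 1 and assume that $L$ exceeds a constant $L_0(k)$.

### 3.1 Arbitrary Decision Rules

**Theorem 1 (Lower Bound for All Rules).** *For every possibly randomized decision rule, there is a distribution satisfying (A2)–(A3), with Gaussian covariates, under which the regret is at least $cr$ with probability at least $1/3$. Here $r$ is given by (2).*

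The proof is in Appendix A. It rotates the subspace toward the query by an angle of about $\tau/\sqrt p$. This moves the projection of the query by about $\tau$, but that of a historical observation by only about $\tau/\sqrt p$.

The covariates cannot detect the rotation if $\tau\lesssim\vartheta$. To hide it from the outcomes as well, we let the expected loss vary only on a window of radius $b$, with slope of order $b$. Optimizing $b$ gives three regimes.

| Regime | Range of $\vartheta$ | Window $b$ | Second term of $r$ |
|---|---|---|---|
| I | $\vartheta\le q^{1/2}$ | $1$ | $\vartheta$ |
| II | $q^{1/2}\le\vartheta\le q^{1/(k+4)}$ | $(q/\vartheta^2)^{1/(k+2)}$ | $(\vartheta^kq)^{1/(k+2)}$ |
| III | $\vartheta\ge q^{1/(k+4)}$ | $q^{1/(k+4)}$ | $q^{2/(k+4)}$ |

**Remark 1.** Srivastava et al. assume a smooth joint density for $(\tilde\gamma,\tilde\xi)$. To meet this assumption, add to $\tilde\xi$ an independent variable with a smooth density supported on $[-1/4,1/4]$, and let the loss round its argument. This changes neither the losses nor the information in the sample.

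### 3.2 Monotone Decision Rules

Call a rule for Example 1 *monotone* if, for every fixed set of covariates, the probability that it selects the risky action is nonincreasing in each $\xi^i$.

Suppose that weights and tuning parameters do not depend on the outcomes, and that ties favor the safe action. Minimizing a nonnegatively weighted loss is then monotone. So is minimizing its maximum over an ambiguity set of nonnegative weights, which includes the distributionally robust model of Srivastava et al.

Their variance-regularized model is monotone as well. It selects the risky action when $\bar\xi+\lambda\sqrt{\bar\xi(1-\bar\xi)}<1/2$, where $\bar\xi$ is the weighted mean outcome. The left side increases on $[0,1/2]$ and exceeds $1/2$ on $(1/2,1]$.

**Theorem 2 (Lower Bound for Monotone Rules).** *Suppose $p\ge256\log(40n_1)$. For every monotone rule, there is a distribution satisfying (A2)–(A3), with Gaussian covariates, under which the regret is at least $\min\{\vartheta,1\}/512$ with probability at least $1/3$.*

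The proof is in Appendix A. The rule may use the unprojected covariates in any way. Thus, replacing PCA by another unsupervised method does not avoid the bound.

## 4 Generalization Bounds

### 4.1 The Reduced Estimator

**Theorem 3 (Generalization Bound for $\mathcal{NW}$).** *Under (A1)–(A3), the weights $(\mathcal{NW})$ with $h=n_1^{-1/(k+4)}$ give accuracy $Ct\,\big(n_1^{-2/(k+4)}+\vartheta\big)$.*

The proof is in Appendix C. For fixed $t$, the reduced estimator is therefore optimal in Regime I. When $p\ge256\log(40n_1)$, Theorems 1 and 2 also show that it is optimal among monotone rules in every regime.

### 4.2 A Corrected Estimator

Let $w:=(I-\hat U\hat U^\top)\gamma$ be the part of the query that PCA discards. The reduced estimator effectively evaluates $a_x$ at $\rho-U^\top w$ instead of $\rho$. The resulting first-order error can be estimated by correlating the losses with $w^\top\gamma^i$ over a second window. This leads to the signed weights
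$$\omega_i=\mathcal K_h\big(\hat U^\top(\gamma^i-\gamma)\big)+(w^\top\gamma^i)\,\mathcal K_b\big(\hat U^\top(\gamma^i-\gamma)\big).\tag{$\mathcal{CNW}$}$$

**Theorem 4 (Generalization Bound for $\mathcal{CNW}$).** *Assume (A1)–(A3) and $q^{1/2}\le\vartheta\le q^{1/(k+4)}$. The weights $(\mathcal{CNW})$ with $h=n_1^{-1/(k+4)}$ and $b=(q/\vartheta^2)^{1/(k+2)}$ give accuracy*
$$Ct\,\Big(n_1^{-2/(k+4)}+(\vartheta^kq)^{1/(k+2)}\Big).$$

The proof is in Appendix C. The correction has bias of order $\vartheta b$ and standard deviation of order $\sqrt{q/b^k}$. Balancing the two gives the same window as in the lower bound.

### 4.3 Small Eigengaps

In Regime III, the second-order effect $\vartheta^2$ of the PCA error exceeds the target rate. We then use the outcomes to select a better subspace.

**Theorem 5 (Generalization Bound for Small Eigengaps).** *Assume (A1)–(A3) and $\vartheta\le c/\sqrt{t\log n_1}$. There is an estimator, depending on $k$, $L$, $\Delta$ and $\delta$, with accuracy $Ct\,(q\log n_1)^{2/(k+4)}$.*

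The proof is in Appendix D. The estimator searches twice. The first search ranges over subspaces of $\mathbb R^p$ and serves only to estimate the objective at points of bounded norm. The second takes place in dimension $k+1$ and finds a bounded point with nearly the same objective as the query. Each search costs a factor $\sqrt p$ in the stochastic error, and separating them keeps these factors from multiplying.

To summarize, fix $K\ge2$ and $\delta<1/3$. Let $\mathcal R^\star$ be the smallest regret that can be guaranteed with probability $1-\delta$ for every problem satisfying (A1)–(A3) with $|\mathcal X|\le K$.

**Corollary 1 (Minimax Regret).** *Let $n_1=n_2=n$, $L\ge L_0(k)$ and $\Delta_\star=(p/n)^{(k+2)/(2k+8)}$. The following hold with constants depending only on $k$, $L$, $K$ and $\delta$.*

*(i) If $\Delta\ge\Delta_\star$, then $\mathcal R^\star\asymp n^{-2/(k+4)}+\Delta^{-k/(k+2)}\sqrt{p/n}$.*

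*(ii) If $C\sqrt{p\log n/n}\le\Delta\le\Delta_\star$, then $(p/n)^{2/(k+4)}\lesssim\mathcal R^\star\lesssim(p\log n/n)^{2/(k+4)}$.*

*Proof.* Substitute $\vartheta=\sqrt q/\Delta$ into Theorems 1, 4 and 5. ∎

The lower bounds persist if all $2n$ outcomes are observed, by Theorem 1 with $n_1=n_2=2n$.

As $p\to\infty$, Theorems 1 and 4 show that the known-subspace rate $n^{-2/(k+4)}$ is attainable exactly when
$$p=O\big(\Delta^{2k/(k+2)}\,n^{k/(k+4)}\big).$$
For monotone rules and $p\ge256\log(40n)$, Theorems 2 and 3 give the stricter condition $p=O(\Delta^2n^{k/(k+4)})$.

## 5 Concluding remarks

In our model, the price $\vartheta/h$ in (1) can be lowered to $\vartheta$ without changing the estimator. Signed weights lower it further, but no rule goes below (2). These statements concern a prescribed query, and we make no claim about regret averaged over queries.

Several questions remain open. Our bounds in Regime III differ by a logarithmic factor, and we have no matching upper bound when $\vartheta$ exceeds order $1/\sqrt{\log n_1}$. The upper bounds use isotropic Gaussian noise of known variance. Finally, the estimator of Theorem 5 requires exhaustive search, and the weights $(\mathcal{CNW})$, although cheap to compute, need not preserve convexity of the loss.

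# Appendices

## A Proofs of Theorems 1 and 2

Given $U$ and a smooth function $m:\mathbb R^k\to[-1/4,1/4]$, consider the distribution
$$\tilde\gamma\sim\mathcal N(0,I+\Delta UU^\top),\qquad\mathbb P(\tilde\xi=1\mid\tilde\gamma)=\tfrac12+m(U^\top\tilde\gamma).$$
If $\|U^\top\gamma\|\le1$ and the first and second partial derivatives of $m$ are bounded by $1$, then (A2)–(A3) hold for all $L\ge L_0(k)$. The wrong action has regret $|m(U^\top\gamma)|$.

Let $v=\gamma/\|\gamma\|$ and choose orthonormal vectors $u_1,\dots,u_k$ orthogonal to $v$. For $\tau\in[0,1/4]$, let $\alpha=\arcsin(\tau/\|\gamma\|)$, so that $\cos\alpha\ge1/2$. Define
$$U_\pm=[\,u_1\cos\alpha\pm v\sin\alpha,\ u_2,\dots,u_k\,].$$
Put $\tilde g=v^\top\tilde\gamma$, $\tilde y=(u_j^\top\tilde\gamma)_{j\le k}$ and $D=\operatorname{diag}(\cos\alpha,1,\dots,1)$. Then
$$U_\pm^\top\gamma=\pm\tau e_1,\qquad U_\pm^\top\tilde\gamma=D\tilde y\pm(\tilde g\sin\alpha)\,e_1.\tag{A.1}$$

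The matrices $\Sigma_\pm=I+\Delta U_\pm U_\pm^\top$ have equal determinants. The Kullback-Leibler divergence between the two laws of one covariate is therefore
$$\tfrac12\big(\operatorname{tr}(\Sigma_-^{-1}\Sigma_+)-p\big)=\frac{\Delta^2\sin^2(2\alpha)}{2(1+\Delta)}\le\frac{8\Delta^2\tau^2}{p}.$$
Since $n_1+n_2\le2n_2$, the divergence between the laws of all covariates is at most
$$16\tau^2/\vartheta^2.\tag{A.2}$$

*Proof of Theorem 1.* Suppose two instances have opposite optimal actions and their data laws have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Every rule then errs with probability at least $3/8$ under one of them. It suffices to construct such a pair for each of the two terms of $r$.

Fix a smooth, compactly supported $\phi:\mathbb R^k\to[-1/4,1/4]$ whose first and second partial derivatives are bounded by $1$, with $\phi(s)=c_0s_1$ on the unit ball for some $c_0>0$. Recall that Bernoulli laws with means $a,a'\in[1/4,3/4]$ have divergence at most $6(a-a')^2$.

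*First term.* Take $\tau=0$, $h=n_1^{-1/(k+4)}$ and $m_\pm(s)=\pm c_1h^2\phi(s/h+e_1)$. The divergence is at most $Cc_1^2n_1h^{k+4}\le1/8$ for small $c_1$. The wrong action has regret $c_0c_1h^2$.

*Second term.* Let $\tau\le b\le1$ and use $U_\pm$ with the common function $m(s)=b^2\phi(s/b)$. By (A.1), $m(U_\pm^\top\gamma)=\pm c_0b\tau$.

Under either instance, the covariance matrix of $(\tilde y,\tilde g)$ lies between $I$ and $2I$. Hence the conditional covariance of $\tilde y$ given $\tilde g$ is at least $I$, and the conditional density of $D\tilde y$ is at most $2$. Using the inequality $\int(m(s+ae_1)-m(s-ae_1))^2\,ds\le4a^2\int(\partial_1m)^2$, we obtain
$$\mathbb E\big[(m(U_+^\top\tilde\gamma)-m(U_-^\top\tilde\gamma))^2\big]\le8\sin^2\!\alpha\ \mathbb E[\tilde g^2]\int(\partial_1m)^2\le\frac{C\tau^2b^{k+2}}{p}.$$
By the chain rule and (A.2), the divergence between the data laws is at most
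$$16\tau^2/\vartheta^2+C\tau^2b^{k+2}/q.$$
This is at most $1/8$ if
$$\tau=c_1\min\Big\{\vartheta,\ b,\ \sqrt{q/b^{k+2}}\Big\}$$
with $c_1\le1/4$ small enough.

Now take $b$ from the table in Section 3.1. The minimum equals $\vartheta$ in Regimes I and II, and it equals $b$ in Regime III. In each case the regret $c_0b\tau$ is $c_0c_1$ times the second term of $r$. ∎

*Proof of Theorem 2.* Let $\tau=\min\{\vartheta,1\}/16$ and pair $U_\pm$ with
$$m_\pm(s)=\tfrac18\sin s_1\mp\tfrac{\tau}{32}.$$
Since $\sin\tau\ge\tau/2$, we have $m_+(U_+^\top\gamma)\ge\tau/32$ and $m_-(U_-^\top\gamma)\le-\tau/32$. The risky action is thus wrong in the plus instance and right in the minus instance.

At the historical observations, the order is reversed. If $|v^\top\gamma^i|\le\|\gamma\|/4$, then (A.1) gives
$$m_+(U_+^\top\gamma^i)-m_-(U_-^\top\gamma^i)\le\frac{\tau\,|v^\top\gamma^i|}{4\|\gamma\|}-\frac\tau{16}\le0.\tag{A.3}$$
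Each $v^\top\gamma^i$ is centered normal with variance at most $2$. Hence (A.3) holds for all $i\le n_1$, except with probability at most $2n_1e^{-p/256}\le1/20$.

Let $\pi_\pm$ be the conditional probability of selecting the risky action, given all covariates, in the two instances. When (A.3) holds for all $i$, the outcomes can be coupled so that those of the plus instance are coordinatewise no larger. Monotonicity then gives $\pi_+\ge\pi_-$.

By (A.2), the covariate laws are within $1/4$ in total variation. Therefore
$$\mathbb E_+[\pi_+]\ge\mathbb E_+[\pi_-]-\tfrac1{20}\ge\mathbb E_-[\pi_-]-\tfrac3{10}.$$
The error probabilities $\mathbb E_+[\pi_+]$ and $1-\mathbb E_-[\pi_-]$ sum to at least $7/10$, so one of them exceeds $1/3$. ∎

## B Auxiliary Lemmas

Write $\theta=\sqrt t\,\vartheta$ and $\hat P=\hat U\hat U^\top$.

**Lemma 1.** *If $\theta\le1$, then with probability at least $1-3e^{-t}$,*
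$$\|\hat P-P_S\|\le C\theta\qquad\text{and}\qquad\|U^\top(I-\hat P)\gamma\|\le C\theta.$$

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the true and empirical second-moment matrices. By (A2)–(A3), $\tilde\gamma$ has sub-gaussian norm at most $C$. Hence, with probability at least $1-2e^{-t}$ (Vershynin, 2010, Remark 5.40),
$$\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{(p+t)/n_2}+(p+t)/n_2\Big)\le C\Delta\theta.$$
The Davis–Kahan bound $\|\hat P-P_S\|\le2\sqrt k\,\|\hat\Sigma-\Sigma\|/\Delta$ (Yu et al., 2015, Theorem 2) gives the first claim.

Next, write $\gamma=U\rho+\gamma^\perp$ and $H=U^\top\hat P(I-P_S)$. Then
$$U^\top(I-\hat P)\gamma=U^\top(I-\hat P)U\rho-H\gamma^\perp,\qquad\|H\|\le\|\hat P-P_S\|.$$
The first term has norm at most $B\|\hat P-P_S\|$.

The law of the sample is invariant under every orthogonal map $Q$ that fixes $S$ pointwise, and such a map sends $H$ to $HQ^\top$. Thus $(\|H\|,H\gamma^\perp)$ has the same law as $(\|H\|,\|\gamma^\perp\|H\tilde v)$, where $\tilde v$ is independent of $H$ and uniform on the unit sphere of $S^\perp$.

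For a unit vector $a$, we have $\mathbb P(|a^\top\tilde v|>s)\le2e^{-(p-k)s^2/2}$. Apply this to the $k$ rows of $H$, and use $p-k\ge p/(k+1)$ and $\|\gamma^\perp\|\le2\sqrt p$. We obtain $\|H\gamma^\perp\|\le C\sqrt t\,\|H\|$ with probability at least $1-e^{-t}$. We also always have $\|H\gamma^\perp\|\le2\sqrt p\,\|H\|$.

Finally, $\theta\le1$ implies $(p+t)/n_2\le2$, so the covariance bound gives $\|H\|\le C\Delta^{-1}\sqrt{(p+t)/n_2}$. Since $(p+t)\min\{p,t\}\le2pt$, it follows that $\|H\gamma^\perp\|\le C\theta$. ∎

We adjoin to $\mathcal X$ a symbol $\circ$ with $\ell(\circ,\cdot)=1$, so that $a_\circ=f$.

**Lemma 2.** *Suppose $|\hat a_x-\nu a_x(\rho)|\le\varepsilon$ for all $x\in\mathcal X\cup\{\circ\}$, with a common factor $\nu\ge1/2$. Then $\hat a_x/\hat a_\circ$, clipped as in (3), is within $8L\varepsilon$ of $\mathbb E_\gamma[\ell(x,\tilde\xi)]$.*

*Proof.* The claim is trivial if $\varepsilon>1/(4L)$. Otherwise, $\hat a_\circ\ge1/(4L)$ and $|\hat a_x-\hat a_\circ\,a_x(\rho)/f(\rho)|\le2\varepsilon$. ∎

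## C Proofs of Theorems 3 and 4

In Theorem 4, the choice of $b$ satisfies
$$\vartheta\le b\le1,\qquad\sqrt{q/b^k}=\vartheta b=(\vartheta^kq)^{1/(k+2)},\qquad n_1b^k\ge1.\tag{C.1}$$
If $\theta$ exceeds a small constant, both theorems are trivial, because $t\vartheta\ge\theta$ and $t\vartheta b\ge\theta^2$. We therefore assume $\theta\le c$ and condition on a value of $\hat U$ for which the conclusions of Lemma 1 hold.

**Step 1: a change of variables.** The kernel is radial, so we may rotate the columns of $\hat U$ to make $A=\hat U^\top U$ symmetric and positive definite. Its eigenvalues are the cosines of the principal angles between the two subspaces, which gives
$$\|I-A\|\le\|I-A^2\|\le C\theta^2.$$
Put $d=U^\top w$. Then $\|d\|\le C\theta$ and $\rho=A\hat U^\top\gamma+d$.

Let $\tilde\kappa$ have density $\mathcal K$, independently of $\tilde\zeta$, and define
$$\tilde s_h=A^{-1}\big(\hat U^\top\gamma-\hat U^\top\tilde\zeta+h\tilde\kappa\big)-\rho.$$
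We have $\hat U^\top\tilde\gamma=A\tilde\rho+\hat U^\top\tilde\zeta$. Changing variables in the integral over $\tilde\rho$ gives, for every function $\psi$ of polynomial growth,
$$\mathbb E\big[\ell(x,\tilde\xi)\,\psi(\tilde\rho,\tilde\zeta)\,\mathcal K_h(\hat U^\top(\tilde\gamma-\gamma))\big]=\frac{\mathbb E\big[a_x(\rho+\tilde s_h)\,\psi(\rho+\tilde s_h,\tilde\zeta)\big]}{\det A}.\tag{C.2}$$

The vector $\hat U^\top\tilde\zeta$ has covariance $I-A^2$, and $\hat U^\top w=0$. Consequently,
$$\mathbb E[\tilde s_h]=A^{-2}(\rho-d)-\rho=-d+O(\theta^2),\qquad\mathbb E\|\tilde s_h\|^2\le C(h^2+\theta^2),$$
$$\operatorname{Cov}(\tilde s_h,w^\top\tilde\zeta)=-A^{-1}\hat U^\top(I-UU^\top)w=d.$$
The same statements hold with $b$ in place of $h$.

**Step 2: expectations.** Fix $x\in\mathcal X\cup\{\circ\}$ and set
$$\tilde T_0=\ell(x,\tilde\xi)\,\mathcal K_h(\hat U^\top(\tilde\gamma-\gamma)),\qquad\tilde T_1=\ell(x,\tilde\xi)\,(w^\top\tilde\gamma)\,\mathcal K_b(\hat U^\top(\tilde\gamma-\gamma)).$$
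Taylor's theorem and (C.2) with $\psi=1$ give
$$\mathbb E[\tilde T_0]=a_x(\rho)-\nabla a_x(\rho)^\top d+O(h^2+\theta^2).\tag{C.3}$$

For $\tilde T_1$, we use (C.2) with $w^\top\tilde\gamma=d^\top\tilde\rho+w^\top\tilde\zeta$. Since $a_x$ is bounded and Lipschitz,
$$\mathbb E\big[a_x(\rho+\tilde s_b)\,d^\top(\rho+\tilde s_b)\big]=a_x(\rho)\,d^\top\rho+O(\theta b+\theta^2).$$
Gaussian integration by parts, conditionally on $\tilde\kappa$, gives
$$\mathbb E\big[a_x(\rho+\tilde s_b)\,w^\top\tilde\zeta\big]=\mathbb E\big[\nabla a_x(\rho+\tilde s_b)\big]^\top d=\nabla a_x(\rho)^\top d+O(\theta b+\theta^2).$$
When we add these to (C.3), the gradient terms cancel:
$$\mathbb E[\tilde T_0+\tilde T_1]=(1+d^\top\rho)\,a_x(\rho)+O(h^2+\theta b+\theta^2).\tag{C.4}$$

**Step 3: fluctuations.** We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|\tilde T|^j\le j!\,\sigma^2\beta^{j-2}/2$ for all integers $j\ge2$, then the mean of $n$ independent copies is within $\sigma\sqrt{2t/n}+\beta t/n$ of $\mathbb E[\tilde T]$ with probability at least $1-2e^{-t}$.

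By (A3), $\sup_sf(s)\|s\|^j\le Cj!$. Also $\mathbb E|w^\top\tilde\zeta|^j\le j!\,(2\sqrt p)^j$. Bound $j-1$ kernel factors by their supremum and apply (C.2) with $x=\circ$. This yields
$$\mathbb E|\tilde T_0|^j\le C^jh^{-k(j-1)},\qquad\mathbb E|\tilde T_1|^j\le j!\,(C\sqrt p)^j\,b^{-k(j-1)}.$$
Because $n_1h^k=h^{-4}$, the sample mean of $\tilde T_0$ deviates from its expectation by at most $Cth^2$. By (C.1), that of $\tilde T_1$ deviates by at most $Ct\vartheta b$.

These bounds and Lemma 1 hold simultaneously for all $x$, except with probability at most $(3+4(|\mathcal X|+1))e^{-t}\le\delta$.

Theorem 3 now follows from (C.3) and Lemma 2 with $\nu=1$. Theorem 4 follows from (C.4) and Lemma 2 with $\nu=1+d^\top\rho\ge1/2$, since $\theta b+\theta^2\le2t\vartheta b$. ∎

## D Proof of Theorem 5

Write $n=n_1$, $h=(p\log n/n)^{1/(k+4)}$ and $\varepsilon=\sqrt t\,h^2$. We may assume $th^2\le c$, since otherwise the claim is trivial. In particular, $p\log n+t$ is a small fraction of $n$. Split the $n$ pairs into three parts of size at least $n/4$.

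Let $\theta_0=C\theta$ be the bound in Lemma 1, and condition on a value of $\hat P$ with $\|\hat P-P_S\|\le\theta_0$. Choosing the constant in the theorem small enough ensures that
$$4\theta_0\le1/10\qquad\text{and}\qquad 1/(16\theta_0^2)\ge2\log n.$$
Let $\mathcal V_j$ be the set of $k$-dimensional subspaces $V$ with $\|P_V-\hat P\|\le j\theta_0$. Then $S\in\mathcal V_1$, and every $V\in\mathcal V_3$ satisfies $\|P_V-P_S\|\le4\theta_0$.

All statements below hold for each $x\in\mathcal X\cup\{\circ\}$, and we suppress this index.

### D.1 Smoothed Objectives

Define
$$F(\mu)=\frac{a_x(U^\top\mu)}{\varphi_k(U^\top\mu)},\qquad\mu\in\mathbb R^p,$$
and let $\tilde z\sim\mathcal N(0,I_p)$. By (A2),
$$\mathbb E[\ell(x,\tilde\xi)\Lambda(\tilde\gamma)]=\mathbb E[F(\tilde z)\Lambda(\tilde z)]$$
for every nonnegative function $\Lambda$. By Lemma 2 with $\nu=1/\varphi_k(\rho)$, it suffices to estimate $F(\gamma)$ within $C\varepsilon$.

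For $V\in\mathcal V_3$, let $\tilde\kappa_V$ be uniform on the unit ball of $V$ and independent of $\tilde z$. Put $\mu_\perp=(I-P_V)\mu$. The density of $\mu+h\tilde\kappa_V+(I-P_V)\tilde z$ with respect to $\mathcal N(0,I_p)$ is the known function
$$\Lambda_{\mu,V}(g)=c_kh^{-k}\,\mathbf 1\{\|P_V(g-\mu)\|\le h\}\exp\Big(\tfrac12\|P_Vg\|^2+g^\top\mu_\perp-\tfrac12\|\mu_\perp\|^2\Big),$$
where $c_k$ is a normalizing constant. We set
$$G(\mu,V):=\mathbb E\big[\ell(x,\tilde\xi)\Lambda_{\mu,V}(\tilde\gamma)\big]=\mathbb E\big[F(\mu+h\tilde\kappa_V+(I-P_V)\tilde z)\big].$$
We need two properties of these quantities.

**(P1)** $G(\mu,V)$ depends on $\mu$ only through $U^\top\mu$. For $\|U^\top\mu\|\le18B$ and $V\in\mathcal V_3$, it is bounded by $C$ and is $C$-Lipschitz in $U^\top\mu$ and in $P_V$.

Indeed, $a_x/\varphi_k$ and its first two derivatives are bounded by $Ce^{\|s\|^2}$. The Gaussian vector $U^\top(I-P_V)\tilde z$ has covariance at most $I/100$, so this envelope has a bounded second moment at the random argument. For two subspaces $V,V'$, we can couple $\tilde\kappa_V$ and $\tilde\kappa_{V'}$ within $2\|P_V-P_{V'}\|$, and
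$$\mathbb E\|U^\top(P_V-P_{V'})\tilde z\|^2\le k\|P_V-P_{V'}\|^2.$$
The mean value theorem and the Cauchy–Schwarz inequality give (P1).

**(P2)** If $\|\mu\|\le9B$ and $V\in\mathcal V_3$, then $\mathbb E[\Lambda_{\mu,V}(\tilde\gamma)^2]\le Ch^{-k}$.

This follows from the pointwise inequality $\Lambda_{\mu,V}^2\le Ch^{-k}\Lambda_{\mu+\mu_\perp,V}$ and from (P1) with $x=\circ$.

For $1\le u\le cn$, the median-of-means estimator based on $n/4$ observations of variance at most $\sigma^2$ has error at most $C\sigma\sqrt{u/n}$ with probability at least $1-e^{-u}$ (Lugosi and Mendelson, 2019, Theorem 2). In the range of (P2), it therefore estimates $G(\mu,V)$ within $C\sqrt{u/(nh^k)}$.

### D.2 A Selection Lemma

For a subspace $E$, let $S_E=P_ES$. A vector of $E$ that is orthogonal to $S_E$ is also orthogonal to $S$. Hence
$$U^\top P_E=U^\top P_{S_E}.\tag{D.1}$$
If $S_E\in\mathcal V_3$, then in addition
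$$\|U^\top y\|\ge\|y\|/2\qquad\text{for all }y\in S_E.\tag{D.2}$$
Let $\mathcal D=\{\mu:\|U^\top\mu\|\le4B\}$.

**Lemma 3.** *Let $E$ be a fixed subspace of dimension $J$ with $S_E\in\mathcal V_3$, and put*
$$\varepsilon_J=\sqrt{\frac{J\log n+t}{nh^k}}.$$
*From one part of the sample, one can construct a family of accepted $k$-dimensional subspaces of $E$ with the following properties. With probability at least $1-(|\mathcal X|+1)e^{-t}$, the subspace $S_E$ is accepted, and every accepted $V$ satisfies*
$$|G(\mu,S_E)-G(\mu',S_E)|\le C\varepsilon_J\,(1+\|\mu-\mu'\|)\tag{D.3}$$
*for all $\mu,\mu'\in E\cap\mathcal D$ with $\mu-\mu'\perp V$.*

*Proof.* Take a $1/n$-net $\mathcal M$ of the ball of radius $9B$ in $E$. Take also a $1/n$-net $\mathcal W$ of $\{W\in\mathcal V_3:W\subseteq E\}$ in the distance between projectors. These can be chosen with $|\mathcal M||\mathcal W|\le(Cn)^{J(k+1)}$.

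By a union bound, with the stated probability, the median-of-means estimates satisfy $|\hat G-G|\le C_1\varepsilon_J$ on $\mathcal M\times\mathcal W$ for every $x$. Let $C_2$ be the Lipschitz constant in (P1). Accept $V$ if
$$|\hat G(\mu,W)-\hat G(\mu',W)|\le2C_1\varepsilon_J+C_2\|P_V(\mu-\mu')\|$$
for all $x$, all $\mu,\mu'\in\mathcal M$ and all $W\in\mathcal W$. By (P1) and (D.1), $S_E$ is accepted.

Let $V$ be accepted. Passing to the nearest net points and using (P1) and $1/n\le\varepsilon_J$, we find that
$$|G(\mu,S_E)-G(\mu',S_E)|\le C\varepsilon_J\tag{D.4}$$
whenever $\mu,\mu'\in E$ have norm at most $9B$ and $\mu-\mu'\perp V$.

For general $\mu,\mu'$ as in the lemma, divide the segment between them into $\lceil\|\mu-\mu'\|\rceil$ equal steps. Consider a step from $\eta$ to $\eta+y$. We have $\eta\in\mathcal D$, $y\in E$, $\|y\|\le1$ and $y\perp V$.

By (D.2), there is $\eta'\in S_E$ with $U^\top\eta'=U^\top\eta$ and $\|\eta'\|\le8B$. By (P1), the increment of $G(\cdot,S_E)$ over this step equals its increment from $\eta'$ to $\eta'+y$, to which (D.4) applies. Summing over the steps proves (D.3). ∎

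### D.3 The Estimator

If one of the choices below is impossible, the estimator returns zero. This does not happen on the events of Lemma 3.

**Step 1: selecting a subspace.** Apply Lemma 3 to the first part of the sample with $E=\mathbb R^p$, so that $S_E=S$. Choose any accepted $V_1\in\mathcal V_1$.

Taylor's theorem gives $G(\mu,S)=F(\mu)+O(h^2)$ on $\mathcal D$, and $\varepsilon_p\le C\varepsilon$. Therefore
$$|F(\mu+y)-F(\mu)|\le C\varepsilon(1+\|y\|)\qquad\text{if }\mu,\mu+y\in\mathcal D\text{ and }y\perp V_1.\tag{D.5}$$

Now let $E$ be any subspace containing $V_1$. Then $\|(I-P_E)U\|\le2\theta_0$. It follows that $S_E$ has dimension $k$ and, by (D.1), that $\|P_{S_E}-P_S\|\le2\theta_0$. Thus $S_E\in\mathcal V_3$. We claim that
$$|G(\mu,S_E)-F(\mu)|\le C\varepsilon\qquad\text{if }\|U^\top\mu\|\le2B.\tag{D.6}$$

To prove this, let $\tilde y$ be the projection of $\tilde z$ onto $(I-P_E)S$. This subspace is orthogonal to $V_1$ and has dimension at most $k$. By (D.1),
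$$U^\top(I-P_{S_E})\tilde z=U^\top(I-P_E)\tilde z=U^\top\tilde y,$$
so $G(\mu,S_E)=\mathbb E[F(\mu+h\tilde\kappa_{S_E}+\tilde y)]$. Moreover, $\mathbb E\|\tilde y\|\le\sqrt k$ and $\|U^\top\tilde y\|\le2\theta_0\|\tilde y\|$.

On the event $\|\tilde y\|\le1/(2\theta_0)$, inequality (D.5) lets us remove $\tilde y$ from the argument of $F$ at an expected cost of $C\varepsilon$. The complementary event has probability at most $2^{k/2}e^{-1/(16\theta_0^2)}\le Cn^{-2}$. By the Cauchy–Schwarz inequality, it contributes at most $C/n\le C\varepsilon$. Finally, $\mathbb E[F(\mu+h\tilde\kappa_{S_E})]=F(\mu)+O(h^2)$, which proves (D.6).

**Step 2: replacing the query by a bounded point.** Apply Lemma 3 to the second part of the sample with $E=V_1+\operatorname{span}(\gamma)$, which has dimension at most $k+1$. By (D.1) and (D.2),
$$\|P_{S_E}\gamma\|\le2\|\rho\|\le2B.$$
We can therefore choose an accepted $V_2$ for which $\mu_0:=P_{V_2}\gamma$ has norm at most $2B$.

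Both $\gamma$ and $\mu_0$ lie in $E\cap\mathcal D$. Their difference is orthogonal to $V_2$ and has norm at most $2\sqrt p$. Hence (D.3) and (D.6) give
$$|F(\gamma)-F(\mu_0)|\le C\varepsilon+C\sqrt p\,\varepsilon_{k+1}\le C\varepsilon.$$

**Step 3: estimating at the bounded point.** Let $\hat a_x$ be the median-of-means estimate of $G(\mu_0,V_1)$ from the third part of the sample. Except with probability $(|\mathcal X|+1)e^{-t}$, its error is at most $C\sqrt{t/(nh^k)}\le C\varepsilon$ for every $x$.

For $E=V_1$ we have $S_E=V_1$, so (D.6) gives $|G(\mu_0,V_1)-F(\mu_0)|\le C\varepsilon$. Combining this with Step 2, we obtain
$$|\hat a_x-F(\gamma)|\le C\varepsilon\qquad\text{for all }x\in\mathcal X\cup\{\circ\}.$$
The total failure probability is at most $(3+3(|\mathcal X|+1))e^{-t}\le\delta$. By Lemma 2, the clipped ratio $\hat a_x/\hat a_\circ$ has accuracy $C\varepsilon\le Ct\,(q\log n_1)^{2/(k+4)}$. ∎
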